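# The effective rank of exact inference in sparse and log-concave state-space models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for high-dimensional state-space models with few measurements write the posterior covariance as the prior covariance minus a low rank term. For non-Gaussian priors this representation has been applied to the inverse Hessian of the negative log-posterior. We ask whether it holds for the posterior itself. Suppose that $b$ measurements are taken per step and that a fraction $\epsilon$ of the energy may be discarded. For a class of separable priors that includes total variation penalties, we show that the exact filter has effective rank $O(b/\sqrt\epsilon)$ if the prior is symmetric and $O(b/\epsilon)$ otherwise. These bounds hold for every dimension, horizon, design and likelihood, and both rates are attained. For an autoregressive total variation prior and very small $\epsilon$, the worst-case rank is $\exp\Theta(\sqrt{\log(2b)\log(1/\epsilon)})$. If the prior couples the coordinates, the worst-case rank becomes $b^{\Theta(1/\sqrt\epsilon)}$, even when its Hessian is everywhere close to the identity.

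## 1 Introduction

A few measurements can only teach us a little about a large state vector. In a stable linear-Gaussian model this has a precise consequence: the filter covariance differs from the prior covariance by a matrix that is nearly of low rank. Paninski (2010) used this to filter in time linear in the state dimension $d$. The Gaussian theory and its algorithms were developed further by Pnevmatikakis et al. (2014), Spantini et al. (2015) and Pförtner et al. (2025).

Pnevmatikakis and Paninski (2012) carried the idea over to log-concave models with $l_1$ and total variation (TV) penalties. They estimated that a rank of order $b\log(1/\epsilon)$ suffices for the forward recursion on the Hessian, and interpreted the matrices in that recursion as inverse prior and posterior covariances. A Hessian, however, describes only a local Gaussian approximation. Under a non-Gaussian prior the posterior mean is a nonlinear function of the data, and one measurement can reduce the variance in many directions.

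In this paper we determine the rank needed by the exact posterior. The worst-case answers are as follows, for $\epsilon$ below a constant.

| Prior | Range | Effective rank |
|---|---|---|
| Separable, symmetric | $\epsilon\ge b^{-4}$ | $\Theta(b/\sqrt\epsilon)$ |
| Separable, skewed | $\epsilon\ge b^{-1}$ | $\Theta(b/\epsilon)$ |
| Autoregressive TV | $\epsilon\le b^{-4}$ | $\exp\Theta(\sqrt{\log(2b)\log(1/\epsilon)})$ |
| Log-concave, bounded condition number | $\epsilon\ge b^{-1}$ | $b^{\Theta(1/\sqrt\epsilon)}$ |

In every case the rank is bounded independently of $d$ and of time. Its linear growth in $b$ comes from the independence of the coordinates, and log-concavity alone does not provide it.

The closest non-Gaussian results that we know are those of Hall and Li (1993) and Steinberger and Leeb (2018). They show that conditional means are nearly linear for *most* projections of dimension $o(\log d)$. Our upper bounds hold for *every* design, with no relation between $b$ and $d$.

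## 2 Problem Setup

Let $x_1,\dots,x_t\in\mathbb R^d$ be a Markov chain. At time $s$ we observe $y_s\sim p_y(\cdot\,|z_s)$, where $z_s=B_sx_s$ and $B_s$ is a fixed $b\times d$ matrix. The likelihood is arbitrary. Write $Y=y_{1:t}$ and $Z=z_{1:t}$. We study the difference between the prior covariance and the error covariance of the exact filter,

$$\Delta=\mathrm{Cov}(x_t)-\mathbb E\,\mathrm{Cov}(x_t|Y)=\mathrm{Cov}(\mathbb E[x_t|Y]).$$

Let $e_n$ be the sum of the eigenvalues of $\Delta$ after the $n$ largest. This is the nuclear norm error of the best rank $n$ approximation of $\Delta$. It is also the least mean squared distance from $\mathbb E[x_t|Y]$ to a fixed affine subspace of dimension $n$.

**Definition 2.1.** *The effective rank at tolerance $\epsilon\in(0,1)$ is $\mathrm{rk}(\epsilon)=\min\{n:e_n\le\epsilon b\}$.*

All priors below satisfy $cI\preceq\mathrm{Cov}(x_t)\preceq I$ and $\mathrm{tr}\,\Delta\le Cb$. If, for example, $y_t=B_tx_t+\mathcal N(0,I)$ with orthonormal rows, then comparison with the best linear estimate gives $\mathrm{tr}\,\Delta\ge cb$. Our definition then agrees with that of Pnevmatikakis and Paninski (2012), applied to $\Delta^{1/2}$ at an energy threshold with $1-\theta\asymp\epsilon$.

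Replacing $Y$ by $Z$ can only increase $\Delta$ in the semidefinite order, so we take $Y=Z$ in all upper bounds. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|F\|^2=\mathbb E|F|^2$, and $L=\log(1/\epsilon)$. Unless stated otherwise, constants $c,C$ depend only on the parameter $K$ introduced below.

We also use the classical cumulant expansion (see e.g. Barbour, 1986). If $(\xi,w)$ has an exponential moment, $\mathbb E\xi=0$ and $P$ is a polynomial, then

$$\mathbb E[\xi P(w)]=\sum_{\ell\ge1}\frac1{\ell!}\sum_{j_1,\dots,j_\ell}\mathrm{cum}(\xi,w_{j_1},\dots,w_{j_\ell})\,\mathbb E\,\partial_{j_1}\cdots\partial_{j_\ell}P(w).\tag{1}$$

## 3 Separable Priors

### 3.1 Conditions for Low Rank

We index the path of coordinate $i$ by its lag, $u_j=x_{t-j}(i)$. We call the prior *separable* if the $d$ paths are independent and each is a centered Markov chain with a positive, locally Lipschitz density $f$ such that, for some $K\ge1$:

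- **(A1)** $\mathrm{Var}\,F(u)\le\|\nabla F\|^2$ for all $F$;
- **(A2)** $\mathrm{Cov}(\nabla\log f(u))\preceq KI$;
- **(A3)** $\mathrm{Cov}(\nabla_{u_j}\log f(u_{j+1}|u_j)\,|\,u_j)\preceq KI$ almost surely, for each $j$.

The density may vary with $i$, and the constant in the Poincaré inequality (A1) fixes the units. The prior is *symmetric* if each $f$ is even. The conditions involve only first derivatives, which is what admits nonsmooth penalties (Section 5).

We first show that such chains forget. For a smooth $F$ with polynomially bounded derivatives put

$$a_j(F)=\mathrm{Var}\,\mathbb E[F|u_{0:j}],\qquad g_j(F)=\|\mathbb E[\nabla_{0:j}F|u_{0:j}]\|^2,$$

where windows are cut off at lag $t-1$. The proof is a version of the hole-filling argument of Widman (1971).

**Lemma 3.1.** *Under (A1) and (A3), also for vector-valued $u_j$,*

$$a_j\le\rho\,a_{j+1}+2(1-\rho)g_j,\qquad \rho=2K/(2K+1).$$

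*Proof.* Let $F^{(j)}=\mathbb E[F|u_{0:j}]$. By the Markov property, $\nabla F^{(j)}$ equals $\mathbb E[\nabla_{0:j}F|u_{0:j}]$ plus one term in the $u_j$ component. That term is the conditional covariance of $F^{(j+1)}$ with the score in (A3), so its mean square is at most $K(a_{j+1}-a_j)$. Now (A1) gives $a_j\le2g_j+2K(a_{j+1}-a_j)$, which rearranges to the claim. □

Fix an integer $h$ with $\rho^h\le1/4$. Since $g_j$ is nondecreasing in $j$,

$$a_j\le\tfrac14a_{j+h}+2g_{j+h}.\tag{2}$$

Next we show that, in any design, most coordinates can be imitated cheaply by several disjoint groups of other coordinates. We use maximum volume selection (cf. Mikhalev and Oseledets, 2018). Write $Q_S=\sum_{i\in S}Q_i$.

**Lemma 3.2.** *Let $Q_1,\dots,Q_d\succeq0$ be $k\times k$, let $q\ge1$ and $0<\delta\le1$. There are a set $S$ with $|S|\le2qk/\delta$ and numbers $\tau_i\ge0$ with $\sum\tau_i\le2k$ such that the following holds. For every $i\notin S$ there are disjoint sets $S_1,\dots,S_q$, not containing $i$, with*

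$$Q_i\preceq\tau_iQ_{S_1},\qquad Q_i\preceq\delta Q_{S_a}\quad(2\le a\le q).$$

*Proof.* Let $N=k+\lfloor k/\delta\rfloor$. Given an index set $I$, work on the range of $Q_I$ and choose $J\subset I$ of size $N$ maximizing $\det Q_J$. If $|I|\le N$ take $J=I$.

For $i\in I\setminus J$ put $Q=Q_J+Q_i$. Some $l\in J\cup\{i\}$ has $\mathrm{tr}(Q^{-1}Q_l)\le k/(N+1)$. Hence

$$\det Q_J\ge\det(Q-Q_l)\ge\Big(1-\frac k{N+1}\Big)\det Q\ge\Big(1-\frac k{N+1}\Big)\big(1+\mathrm{tr}(Q_J^{-1}Q_i)\big)\det Q_J.$$

Thus $\mathrm{tr}(Q_J^{-1}Q_i)\le k/(N+1-k)\le\delta$, and $Q_i\preceq\delta Q_J$.

Apply this step $q-1$ times, each time to the indices not yet chosen, to obtain $S_2,\dots,S_q$. On the remaining set $I$ put $\tau_i=2\,\mathrm{tr}(Q_I^+Q_i)$, and put $\tau_i=0$ elsewhere. Then $\sum\tau_i\le2k$, and $Q_i\preceq\frac12\tau_iQ_I$ for $i\in I$. If $\tau_i\le1$, this gives $Q_i\preceq\tau_iQ_{S_1}$ with $S_1=I\setminus\{i\}$. Let $S$ consist of $S_2,\dots,S_q$ and the at most $2k$ indices with $\tau_i>1$. □

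For $\phi\in C_c^\infty$ define $F_i(u)=\mathbb E[\phi(Z)\,|\,\text{path }i=u]$. Outside $S$ this function is very smooth, however rough $\phi$ and the prior are.

**Lemma 3.3.** *Let $W=\{0,\dots,j\}$ and $k=b(j+1)$. For every $q$ and $\delta$ there are $S$ and $\tau_i$, bounded as in Lemma 3.2, such that whenever $\|\phi(Z)\|\le1$,*

$$\|\nabla_W^\ell F_i\|^2\le K^\ell\tau_i\delta^{\ell-1}\qquad(i\notin S,\ 1\le\ell\le q).$$

*Proof.* The lags in $W$ affect at most $k$ entries of $Z$. Let $H_i$ map these lags of path $i$ to those entries, and let $H_J$ concatenate the $H_i$, $i\in J$. Apply Lemma 3.2 to $Q_i=H_iH_i^T$. Its inequalities give $H_i=H_{S_a}\Gamma_a$, with $\|\Gamma_1\|_{op}^2\le\tau_i$ and $\|\Gamma_a\|_{op}^2\le\delta$ for $a\ge2$.

On functions of $Z$, the gradient in path $i$ therefore equals $\Gamma_a^T$ times the gradient in the paths of $S_a$, both restricted to $W$. Use the group $S_a$ for the $a$-th derivative, and integrate by parts once in each group:

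$$\nabla_W^\ell F_i(u)=\mathbb E[\phi(Z)\,\zeta_1\otimes\cdots\otimes\zeta_\ell\,|\,\text{path }i=u].$$

Here $\zeta_a$ is $-\Gamma_a^T$ times the score of the paths in $S_a$, restricted to $W$. The $\zeta_a$ are centered, independent of each other and of path $i$, and $\mathrm{Cov}(\zeta_a)\preceq K\|\Gamma_a\|_{op}^2I$ by (A2). Testing against a unit tensor and using Cauchy–Schwarz gives

$$|\nabla_W^\ell F_i(u)|^2\le K^\ell\tau_i\delta^{\ell-1}\,\mathbb E[\phi^2|u].$$

Average over $u$. □

### 3.2 The Rank of the Exact Filter

**Proposition 3.4.** *A separable prior has $\mathrm{tr}\,\Delta\le Cb$. Moreover, let $q\ge2$, $0<\delta\le1/2$ and $M=\lceil2q\log_2(1/\delta)\rceil$. Then*

$$e_n\le(Cq^3)^q\,b\,\delta^{q-1}\quad\text{for some}\quad n\le D+Cqb(M^2+1/\delta),$$

*where $D=(CbM)^{q-1}$. If $q=3$ and the prior is symmetric, we may take $D=CbM$.*

*Proof.* Let $W_m=\{0,\dots,mh\}$, $k_m=b(mh+1)$ and $\|\phi(Z)\|\le1$.

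*Step 1: the trace.* Apply Lemma 3.3 to $W_m$ with $q=\delta=1$, and reset its numbers to 1 on the exceptional set. The resulting $\tau'_{i,m}$ satisfy $\sum_i\tau'_{i,m}\le4k_m$. By (2) and $a_j(F_i)\le1$, every $i$ satisfies

$$a_{mh}(F_i)\le\tfrac14a_{(m+1)h}(F_i)+2K\tau'_{i,m+1}.$$

Iterating gives numbers $\alpha_{i,m}$, independent of $\phi$, with

$$a_{mh}(F_i)\le\alpha_{i,m},\qquad\sum_i\alpha_{i,m}\le Cb(m+1).\tag{3}$$

Since $\Delta_{ii}=\sup_\phi(\mathbb E[u_0F_i])^2\le\alpha_{i,0}$, the trace bound follows.

*Step 2: a polynomial approximation.* For $1\le m\le M$ apply Lemma 3.3 to $W_m$, with the given $q$ and with $\delta_m=\min(1,m^3\delta)$. Call its numbers $\tau_{i,m}$, and let $S$ be the union of the exceptional sets. Then $|S|\le Cqb(M^2+1/\delta)$.

Let $P_i$ be the polynomial of degree less than $q$ in $u_{W_M}$ for which $R_i=F_i-P_i$ satisfies $\mathbb E\nabla_{W_M}^\ell R_i=0$ for $0\le\ell<q$. Its coefficients are determined from the top degree down. Fix $i\notin S$ and put

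$$A_m^\ell=\|\mathbb E[\nabla_{W_m}^\ell R_i\,|\,u_{W_m}]\|^2.$$

For $\ell<q$ and $m<M$ the entries of $\nabla^\ell_{W_m}R_i$ are centered, so (2) gives $A_m^\ell\le\frac14A_{m+1}^\ell+2A_{m+1}^{\ell+1}$. Hence $\Sigma_m=\sum_{\ell<q}8^\ell A_m^\ell$ satisfies $\Sigma_m\le\frac12\Sigma_{m+1}+\frac148^qA_{m+1}^q$, and

$$(\mathbb E[u_0R_i])^2\le A_0^0\le2^{-M}\Sigma_M+8^q\sum_{m=1}^M2^{-m}A_m^q.\tag{4}$$

As $\nabla^qP_i=0$, we have $A_m^q\le K^q\tau_{i,m}\delta_m^{q-1}$.

To bound $\Sigma_M$, note that for $1\le\ell<q$ condition (A1) gives

$$\|\nabla^\ell P_i\|^2\le|\mathbb E\nabla^\ell_{W_M}F_i|^2+\|\nabla^{\ell+1}P_i\|^2.$$

By downward induction these quantities, and also $\mathrm{Var}\,P_i$, are at most $qK^q\tau_{i,M}$. With (3) we get $\Sigma_M\le C^q(\alpha_{i,M}+\tau_{i,M})$.

The right side of (4) is thus bounded by a number $\beta_i$, independent of $\phi$, with

$$\sum_{i\notin S}\beta_i\le C^qb\Big(M2^{-M}+\delta^{q-1}\sum_{m\ge1}2^{-m}m^{3q}\Big)\le(Cq^3)^qb\,\delta^{q-1}.$$

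*Step 3: the subspace.* By (1),

$$\mathbb E[u_0P_i]=\sum_{\ell=1}^{q-1}\frac1{\ell!}\sum_{j_1,\dots,j_\ell\in W_M}\mathrm{cum}(u_0,u_{j_1},\dots,u_{j_\ell})\,\mathbb E\,\partial_{j_1}\cdots\partial_{j_\ell}F_i.\tag{5}$$

By the chain rule this is a fixed linear function of the numbers $\mathbb E\,\partial^\alpha\phi(Z)$, where $1\le|\alpha|<q$ and only the measurements in $W_M$ are differentiated. So the vector $(\mathbb E[u_0P_i])_{i\le d}$ lies in a fixed subspace of dimension at most $(k_M+1)^{q-1}$. For a symmetric prior and $q=3$ the term $\ell=2$ vanishes, and the dimension is at most $k_M$.

Enlarge this subspace by the coordinate vectors in $S$, and let $\Pi$ project onto its orthogonal complement. Take an orthonormal basis $\phi_a\in C_c^\infty$ of $L^2(Z)$. We have $\mathbb E[x_t(i)\phi]=\mathbb E[u_0P_i]+\mathbb E[u_0R_i]$. For $i\notin S$ the last term is a linear functional of $\phi$ with squared norm at most $\beta_i$. Therefore

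$$\|\Pi\,\mathbb E[x_t|Z]\|^2=\sum_a|\Pi\,\mathbb E[x_t\phi_a]|^2\le\sum_{i\notin S}\beta_i.\qquad\square$$

**Theorem 3.5.** *For a separable prior and any $d$, $t$, design and likelihood:*

1. *$\mathrm{rk}(\epsilon)\le Cb/\epsilon$. If the prior is symmetric, $\mathrm{rk}(\epsilon)\le Cb/\sqrt\epsilon$.*
2. *If $\epsilon\le1/(3b)$, then $\mathrm{rk}(\epsilon)\le\exp(C\sqrt{L\log(2bL)})$.*

*Proof.* For the first part take $q=2$ and $\delta=c\epsilon$, or $q=3$ and $\delta=c\sqrt\epsilon$.

For the second take $\delta=(2bq)^{-q}$. For $q$ above a constant $q_0$ this gives $n\le(2bq)^{Cq}$ and $e_n\le b(2bq)^{-q^2/2}$. Choose the least $q\ge q_0$ with $q^2\log(2bq)\ge2L$. Then $q^2\log(2bq)\le CL$, so $q\log(2bq)\le C\sqrt{L\log(2bL)}$. □

**Remark 3.6.** In the first part the subspace is explicit. It is spanned by the columns of $\mathrm{Cov}(x_t,z_s)$ for the last $O(1+L)$ steps, as in the Gaussian case, together with a set of coordinate vectors chosen from the design alone.

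### 3.3 Optimality

The matching lower bounds come from white noise designs.

**Theorem 3.7.** *Consider a separable prior with identically distributed paths. Let $w\le t$, $N=\binom{bw}q$ and $bw\le d\le N$, and put*

$$\gamma=\min_{0\le j_1,\dots,j_q<w}|\mathrm{cum}(u_0,u_{j_1},\dots,u_{j_q})|.$$

*Draw the entries of the $B_s$ independently and uniformly from $\pm d^{-1/2}$, and let $y_s=B_sx_s+\mathcal N(0,I)$. With probability at least $1/2$ over the design,*

$$e_n\ge\frac{\gamma^2Nd}{2\,q!\,(Cd)^q}\qquad\text{for all }n\le d/32.\tag{6}$$

*Proof.* Keep only the last $bw$ observations. With probability at least $3/4$ their stacked $bw\times d$ design has operator norm at most $C$ (Vershynin, 2018). These observations then satisfy a Poincaré inequality with an absolute constant $C_1$.

For a set $J$ of $q$ observations, let $Y^J$ be their product and let $\Psi_{iJ}$ be the product of their design signs in column $i$. Given coefficients $a_J$, let $\phi$ be $\sum_Ja_JY^J$ plus terms of lower degree, chosen so that $\mathbb E\nabla^\ell\phi=0$ for $0\le\ell<q$. Applying the Poincaré inequality $q$ times gives $\|\phi\|^2\le C_1^qq!\,|a|^2$. By (1) and independence,

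$$\mathbb E[x_t(i)\phi]=d^{-q/2}\sum_Ja_J\kappa_J\Psi_{iJ},\qquad|\kappa_J|\ge\gamma.$$

For any $v$ we have $v^T\Delta v\ge(\mathbb E[v^Tx_t\,\phi])^2/\|\phi\|^2$. Optimizing over $a$ gives

$$\Delta\succeq\frac{\gamma^2}{q!\,(C_1d)^q}\Psi\Psi^T.$$

The diagonal entries of $\Psi\Psi^T$ equal $N$, and the others have mean square $N$. So $\mathbb E|\Psi\Psi^T|^2\le2dN^2$, and $|\Psi\Psi^T|^2\le8dN^2$ with probability at least $3/4$. The $n$ largest eigenvalues then sum to at most $N\sqrt{8nd}\le Nd/2$, while the trace is $Nd$. □

**Corollary 3.8.** *Let $q\in\{2,3\}$ and suppose that the $(q+1)$-th cumulant of $u_0$ is nonzero. For $b^{-(q-1)^2}\le\epsilon\le\epsilon_0$, some dimension and design have $\mathrm{rk}(\epsilon)\ge cb\,\epsilon^{-1/(q-1)}$. Here $c$ and $\epsilon_0$ depend on that cumulant.*

*Proof.* Take $w=1$ and $d=\lfloor c'b\,\epsilon^{-1/(q-1)}\rfloor$. For small $c'$ and $\epsilon_0$ we have $b\le d\le(b/q)^q\le N$, and the right side of (6) exceeds $\epsilon b$. □

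**Remark 3.9.** Allowing an extra diagonal correction does not remove these lower bounds. Double the state and replace $B_s$ by $[B_s\ B_s]$. The two halves have the same posterior mean, so $\Delta$ has four equal blocks, each obeying (6) by the same proof. A diagonal matrix leaves two of these blocks unchanged.

## 4 Coupled Log-Concave Priors

We now drop independence and assume that the Markov prior $e^{-V}$ on the whole path satisfies

$$I\preceq\nabla^2V\preceq KI,\qquad K>1.\tag{7}$$

Mollifying $V$ preserves (7) and the Markov structure, and changes $V$ by a uniformly small amount. We may therefore treat smooth and $C^{1,1}$ potentials alike. Marginals and conditionals inherit (7) and satisfy (A1) (Brascamp and Lieb, 1976).

**Theorem 4.1.** *Under (7), $\mathrm{tr}\,\Delta\le Cb$ and $\mathrm{rk}(\epsilon)\le(2b)^{C/\sqrt\epsilon}$.*

*Proof.* Rotate each state so that the measurements $z$ are at most $b$ of its coordinates. Let $v_j$ be the unmeasured part of the state at lag $j$, and let $m(z)=\mathbb E[v_0|z]$. Until (9), all expectations are conditional on $z$.

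The chain $v$ satisfies (A3) with constant $K^2$, because its transition score is $K$-Lipschitz in $v_{j+1}$. Thus, for some $\varrho<1$ depending on $K$, we have three facts.

(i) Functions whose lags are separated by $\ell$ have correlation at most $\varrho^\ell$. This follows by iterating Lemma 3.1 with $g_j=0$.

(ii) Let $f$ be $\Lambda$-Lipschitz and depend only on lags on one side of $l$, at distance at least $\ell\ge1$. Then $\mathbb E[f|v_l]$ is $K\Lambda\varrho^{\ell-1}$-Lipschitz. Indeed its derivative is $-\mathrm{Cov}(f,\nabla_{v_l}V|v_l)$, and (i) applies to the conditional chain on that side.

(iii) Let $f_0$ be scalar and $f_1,f_2$ vector-valued, all centered, with Lipschitz constants $\Lambda_0,\Lambda_1,\Lambda_2$. Then $T=\mathbb E[f_0f_1f_2^T]$ has $|T|\le2\Lambda_0\Lambda_1\Lambda_2$. Indeed, by (A1),

$$|T|^2=\mathrm{Cov}(f_0,f_1^TTf_2)\le\Lambda_0\big(\Lambda_1\|Tf_2\|+\Lambda_2\|T^Tf_1\|\big)\le2\Lambda_0\Lambda_1\Lambda_2|T|.$$

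Let $s_a=\partial V/\partial z_a$, and let bars denote centering. Differentiation gives

$$\partial_am=-\mathrm{Cov}(v_0,s_a),\qquad\partial_a\partial_{a'}m=-\mathrm{Cov}(v_0,\partial_{a'}s_a)+\mathbb E[\bar s_a\bar v_0\bar s_{a'}].$$

If $z_a$ is at lag $j$, then $s_a$ is $K$-Lipschitz and depends only on lags within one of $j$. By (i),

$$|\partial_am|^2+\sum_{a'}|\mathrm{Cov}(v_0,\partial_{a'}s_a)|^2\le C\varrho^{2j}.\tag{8}$$

For the third moments, collect into one vector the $s_{a'}$ at a lag $j'\le j$. If $j\le6$, apply (iii) directly. Otherwise use the Markov property first. If $j'\ge j/2$, replace $\bar v_0$ by its conditional expectation given $v_{j'-1}$. If $j'<j/2$, replace $\bar s_a$ by its conditional expectation given $v_{j'+1}$. By (ii) and (iii), the resulting matrix has Frobenius norm at most $C\varrho^{j/2}$. Summing over $a$ and $j'$, and using the symmetry in $a,a'$,

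$$|\nabla m|^2+|\nabla^2m|^2\le Cb.\tag{9}$$

The trace bound follows from (9) and (A1) for the law of $z$.

Let $z'$ be the measurements at lags less than $p$, and let $m'=\mathbb E[v_0|z']$. By (8) and (A1) conditional on $z'$, we have $\|m-m'\|^2\le Cb\varrho^{2p}$. Also (9) holds for $m'$, since it holds for every design. Let $\mathcal L$ be the weighted Laplacian of the law of $z'$. Bochner's identity (Bakry et al., 2014) gives

$$\|\mathcal Lm'\|^2\le\|\nabla^2m'\|^2+K\|\nabla m'\|^2\le Cb.$$

Milman (2018, Theorem 1.1) proved that if a potential on $\mathbb R^k$ has Hessian at least $I$, then each eigenvalue of $-\mathcal L$ is at least the corresponding eigenvalue for the standard Gaussian. Hence at most $\binom{bp+p}p\le(e(b+1))^p$ eigenvalues lie below $p+1$. Projecting $m'$ on their eigenfunctions costs at most $Cb/p^2$ in mean square, and the projection takes values in a subspace of at most that dimension. Adding the measured directions of $x_t$, we obtain $e_n\le Cb/p^2$ for $n\ge b+(e(b+1))^p$. Take $p=\lceil C/\sqrt\epsilon\rceil$. □

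The exponent has the right order, however close $K$ is to one.

**Theorem 4.2.** *For $1/b\le\epsilon\le\epsilon_0(K)$ there is a prior satisfying (7), with $t=1$ and $b$ exact measurements, for which $\mathrm{rk}(\epsilon)\ge b^{c/\sqrt\epsilon}$.*

*Proof.* We first build a law with a widely spread conditional mean, and then make it log-concave by changing it on a rare set.

*Step 1: a reference law.* Let $\chi(w)=\bigotimes_{j=1}^b(\cos w_j,\sin w_j)\in\mathbb R^{2^b}$. Then $\langle\chi(w),\chi(w')\rangle=\mathbb E\cos\langle\xi,w-w'\rangle$ for a uniform sign vector $\xi$. So $|\chi|=1$, and by Khintchine's inequality its derivatives of orders $1,2,3$ in unit directions have norms at most $1,\sqrt3,\sqrt{15}$.

Fix $0<\eta\le1/4$ with $(1+2\eta)/(1-2\eta)\le K$, an integer $1\le p\le b/20$, and a large constant $A$. Put

$$s^2=\frac{20p}b,\qquad\sigma=\frac{\eta\sqrt b}{120Ap},\qquad m(z)=\sigma\chi(sz),\qquad\Phi(z,v)=\langle v,m(z)\rangle.$$

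The state is $x=(z,v)$ and we observe $z$. Under $\nu\propto\exp(\Phi-|x|^2/2)$, the vectors $z$ and $g=v-m(z)$ are independent standard Gaussians.

The second moment matrix of $m(z)$ is $\sigma^2\mathrm{diag}(1-\omega,\omega)^{\otimes b}$, where $\omega=(1-e^{-2s^2})/2<1/2$ and $b\omega\ge8p$. By Chebyshev's inequality, a binomial$(b,\omega)$ variable exceeds $p$ with probability at least $3/4$. So every linear subspace $U$ of dimension at most $\binom bp+1$ satisfies

$$\mathbb E_\nu\,\mathrm{dist}(m(z),U)^2\ge\tfrac34\sigma^2.\tag{10}$$

*Step 2: the typical set.* Define the seminorm

$$N_z(v)=\sup_{w\ne0}\frac{|(\nabla\chi(sz+w)-\nabla\chi(sz))^Tv|}{|w|}\le\sqrt3\,|v|.$$

It is the supremum of $\langle v,\theta\rangle$ over the vectors $\theta=\int_0^1\partial_e\partial_{e'}\chi(sz+aRe)\,da$, with unit $e,e'$ and $R>0$. These satisfy $|\theta|\le\min(\sqrt3,2/R)$. For $\delta\le1$ they are $C/\delta$-Lipschitz in $(e,e',R)$ on $R\le2/\delta$. They therefore have a $\delta$-net of size $(C/\delta)^{Cb}$, and Dudley's inequality (Vershynin, 2018) gives $\mathbb EN_z(g)\le C_0\sqrt b$.

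Take $A\ge\max(C_0,1)$ and let $\mathcal E_z=\{v:N_z(v)\le6A\sqrt b\}$. This set contains the $A\sqrt b$-neighborhood of $m(z)+\{N_z\le2C_0\sqrt b\}$, which has conditional probability at least $1/2$. Gaussian isoperimetry gives, for every $z$,

$$\mathbb E_\nu[\mathrm{dist}(v,\mathcal E_z)^2|z]\le\beta^2,\qquad\beta=e^{-A^2b/4}.\tag{11}$$

Since $\sigma\ge\eta/(6A\sqrt b)$, we can fix $A=A(\eta)$ so that $\beta\le\min(1,\sigma)/10$.

*Step 3: restoring log-concavity.* We use the convex envelope construction for $C^{1,1}$ extensions (cf. Azagra et al., 2018). Call $x_0=(z,v)$ good if $v\in\mathcal E_z$, and let $T_{x_0}$ be the tangent affine function of $\Phi$ there. At a good point $\sigma s^2N_z(v)\le\eta$. Also $m$ is $\eta$-Lipschitz. Hence, for all $x$,

$$|\Phi(x)-T_{x_0}(x)|\le\eta|x-x_0|^2.$$

Let $\Phi^+=\inf(T_{x_0}+\eta|x-x_0|^2)$ and $\Phi^-=\sup(T_{x_0}-\eta|x-x_0|^2)$, both over good $x_0$. Then $\Phi^-\le\Phi\le\Phi^+$. Let $H$ be the convex envelope of $H_0=\Phi^++\eta|x|^2$, and put $\tilde\Phi=H-\eta|x|^2$.

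The function $H_0-2\eta|x|^2$ is concave. So is $H-2\eta|x|^2$, because $H(x)$ is the infimum of the convex combinations $\sum\lambda_iH_0(x+w_i)$ with $\sum\lambda_iw_i=0$. Thus $\nabla\tilde\Phi$ is $2\eta$-Lipschitz. Since $\Phi^-+\eta|x|^2$ is convex, $\Phi^-\le\tilde\Phi\le\Phi^+$. It follows that $\nabla\tilde\Phi=\nabla\Phi$ at good points, and so

$$|\nabla(\Phi-\tilde\Phi)(z,v)|\le3\eta\,\mathrm{dist}(v,\mathcal E_z).\tag{12}$$

*Step 4: comparison.* Let $\mu\propto\exp(\tilde\Phi-|x|^2/2)$. Its potential has Hessian between $(1-2\eta)I$ and $(1+2\eta)I$. For a potential with Hessian at least $I/2$, the Talagrand and log-Sobolev inequalities (Bakry et al., 2014) state that

$$\tfrac14W_2^2(\nu,\mu)\le\mathrm{KL}(\nu|\mu)\le\mathbb E_\nu|\nabla\log(d\nu/d\mu)|^2.$$

By (11), (12) and Pinsker's inequality, $\mu$ and $\nu$ are within $\beta$ in total variation. The same inequalities conditional on $z$ give $|\mathbb E_\mu[v|z]-m(z)|\le2\beta$. With (10), for $n=\binom bp$,

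$$\sqrt{e_n}\ge\sigma\sqrt{3/4-\beta}-2\beta\ge\sigma/2.$$

Rescaling the state by $\sqrt{1-2\eta}$ gives (7) and $e_n\ge cb/p^2$. Finally take $p=\lfloor c'/\sqrt\epsilon\rfloor$ with $c'$ small. Then $p\le c'\sqrt b$, $e_n>\epsilon b$ and $n\ge(b/p)^p\ge b^{p/2}$. □

For this prior, any Gaussian approximation has a covariance correction of rank exactly $b$.

## 5 Applications

### 5.1 Total Variation Priors

Let $x_s=rx_{s-1}+\xi_s$, with $x_0=0$, $0<r<1$, and independent Laplace entries of rate $\lambda$ in $\xi_s$. This is the stable TV penalty $\lambda\sum_s\|x_s-rx_{s-1}\|_1$. Choose units so that $\lambda=2/(1-r)$.

The Laplace law has Poincaré constant $4/\lambda^2$, and the map from innovations to paths has norm at most $1/(1-r)$. So (A1) holds. The scores of the innovations are independent signs times $\lambda$, which gives (A2) and (A3) with $K=4\lambda^2$.

Let $\mathrm{rk}^*(\epsilon)$ be the largest effective rank over all dimensions, horizons, designs and likelihoods.

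**Theorem 5.1.** *For $\epsilon\le\epsilon_0(r)$ and all $b\ge1$, with constants depending only on $r$,*

$$\mathrm{rk}^*(\epsilon)\asymp b/\sqrt\epsilon\quad(\epsilon\ge b^{-4}),\qquad\log\mathrm{rk}^*(\epsilon)\asymp\sqrt{L\log(2b)}\quad(\epsilon\le b^{-4}).$$

*Proof.* Let $J=\max_lj_l$. For even $\ell$ the following cumulant vanishes, and for odd $\ell$

$$\mathrm{cum}(u_0,u_{j_1},\dots,u_{j_\ell})=\frac{2\,\ell!}{\lambda^{\ell+1}}\sum_{a=J}^{t-1}r^a\prod_{l=1}^\ell r^{a-j_l}.\tag{13}$$

The fourth cumulant is positive, so Theorem 3.5 and Corollary 3.8 give the first statement.

For the second upper bound we refine Proposition 3.4 with $\delta=(2b)^{-q}$. The cumulant (13) is at most $\ell!\,r^{\sum_l(J-j_l)}$. Choose $M'\le CM$ with $r^{2M'}\le2^{-M}$, and move the terms of (5) with $\sum_l(J-j_l)>M'$ into the remainder. By Cauchy–Schwarz and Lemma 3.3, the squared norms of the functionals so moved sum, over $i\notin S$, to at most $b(CM)^{q+1}2^{-M}$.

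Each derivative of $\phi$ that remains is specified by $\ell$, by $J$, by a partition of an integer at most $M'$, and by $\ell$ row indices. There are at most $e^{C\sqrt M}$ such partitions (Hardy and Ramanujan, 1918). So we may take

$$D\le q(hM+1)e^{C\sqrt M}b^q\le(2b)^{Cq}.$$

For $q$ above a constant we obtain $e_n\le b(2b)^{-q^2/2}$ with $n\le(2b)^{Cq}$. Take $q$ to be a large constant multiple of $\sqrt{L/\log(2b)}$, rounded up.

For the lower bound use Theorem 3.7 with $q$ odd, $t=w=2q$ and $d=(2b)^q$. Then $bw\le d\le N$, and (13) gives $\gamma\ge2\,q!\,\lambda^{-q-1}r^{2q(q+1)}$. Hence

$$e_n>b(2b)^{-Cq^2}\qquad\text{for }n\le(2b)^q/32.$$

Taking the largest odd $q$ with $Cq^2\log(2b)\le L$ proves the claim when $L\ge C_2\log(2b)$, for a large constant $C_2$. In the remaining case, $\epsilon\le\epsilon_0$ forces $b$ to be large, and $\mathrm{rk}^*(\epsilon)\ge\mathrm{rk}^*(b^{-4})\ge cb^3$ suffices. □

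In particular, with a single measurement per step the worst-case rank is $\exp\Theta(\sqrt{\log(1/\epsilon)})$. This grows faster than every power of the Gaussian rate $\log(1/\epsilon)$, and more slowly than every power of $1/\epsilon$.

### 5.2 Time-Varying Receptive Fields

Pnevmatikakis and Paninski (2012) estimate receptive fields from Poisson counts by combining Gaussian, $l_1$ and TV terms. Consider the version whose Gaussian part is a stable autoregression,

$$-\log p_X=\sum_s\Big(\frac{|x_s-rx_{s-1}|^2}{2\varsigma^2}+\lambda_1\|x_s\|_1+\lambda_2\|x_s-x_{s-1}\|_1\Big)+\text{const}.$$

This prior is strongly log-concave, so (A1) holds after a change of units. Each entry of the score of a path is a linear function of three neighboring values plus a bounded term, and entries more than one step apart are uncorrelated. This gives (A2). The same form of the score, with strong log-concavity of the conditional laws, gives (A3).

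Theorem 3.5 therefore gives $\mathrm{rk}(\epsilon)\le Cb/\sqrt\epsilon$ for any fixed stimulus sequence and any spiking nonlinearity. The argument uses only that the penalties are even, convex and Lipschitz, so the bound is uniform over all levels of Nesterov smoothing.

## 6 Discussion

We showed that exact filtering retains a dimension-free low rank structure under sparse and well-conditioned log-concave priors, and we determined how that rank grows. For separable priors the rate is governed by the cumulants, and the rank is linear in the number of measurements. For coupled priors, no fixed power of $b$ suffices at all tolerances.

Other work on non-Gaussian dimension reduction approximates the likelihood, by a function of a few directions (Zahm et al., 2022; Trippe et al., 2019) or of a few coordinates (Flock et al., 2024). In our setting each likelihood already depends on only $b$ directions. The rank of $\Delta$ measures how far the prior spreads that information to the other directions.

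Our results have several limits. They concern the covariance averaged over the data, and they do not give an algorithm for computing the posterior. The separable bounds require finite Fisher information, which excludes hard constraints. The example in Theorem 4.2 uses exact measurements and a dimension exponential in $b$. We also do not know whether the factor $\sqrt{\log L}$ in the exponent of Theorem 3.5 for fixed $b$, which we removed for the TV prior, is needed for some other chain.
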